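# Bake It In or Think It Through? Training Time, Reasoning Traces, and Task Topology in Transitive Inference with Embedding Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that has seen only short inferences can reach a long one in two ways. It can compose facts into its weights during training, or compose them at test time in a *reasoning trace* (RT). We characterize this tradeoff for transitive inference on $B$ parallel branches. Our lower bounds cover every architecture with one embedding per symbol and $P$ shared parameters. They assume that training losses involve only nearby symbols, that each embedding is updated from its own gradients, and that embeddings and shared gradients have finite precision.

On sufficiently broad tasks, $T$ gradient steps and $R$ trace tokens reach $\Theta(T(R+1))$ hops. At general breadth, the reach on a chain is about $T(1+R+TP/B)$. On an arbitrary graph, the threshold is set by the covering number at scale $T(R+1)$. The last two laws are tight up to a factor of order $w$, the number of bits in one token and its embedding. They are tight up to logarithms when precision is logarithmic and $R^2w\le\sqrt B$. The matching models are hand-built and trained by gradient descent.

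As consequences, direct prediction loses to step-by-step traces on broad, shallow chains, and wins on narrow chains that exhaust the token budget. On broad chains, one self-generated token per training example reduces training time from linear to logarithmic in depth.

## 1 Introduction

Reasoning traces let a network spend computation at test time that it might otherwise have spent in training. This exchange has been measured empirically [7], but it is hard to establish theoretically. When a model without traces fails, a different architecture, a larger batch, or a better optimizer might have succeeded.

Tong, Çakar and Pehlevan [1] proposed that the benefit of traces depends on *task topology*. In their experiments, RT models generalize best on broad and shallow tasks ("boules"), and *direct prediction* (DP) models generalize best on narrow and deep tasks ("baguettes"). They analyze this reversal for a one-layer Transformer on transitive inference (TI), using partly heuristic arguments, and call for a more precise account of topology in wider settings.

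We ask what *any* architecture can do on this task. Representation is no obstacle, since a direct predictor need only store each symbol's branch in its embedding. The difficulty is to get that information there from short examples.

Our starting point is that training is itself a distributed computation. An example links nearby symbols, so a gradient step moves information one hop through the embedding table. Shared weights carry information anywhere, but in limited amounts, and broad tasks exhaust them. A generated token reads one distant embedding. We show that these three channels determine how far a model can generalize.

1. **On broad tasks, steps and tokens multiply.** The reachable depth is $T(R+1)$, to within a factor of eight (Theorem 1).
2. **One topological quantity governs every graph.** Generalization has a cost determined by breadth and a covering number, which must be paid through shared weights or self-generated tokens (Theorem 2).
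3. **The reversal has an explicit boundary.** On deep chains, direct prediction stops working when breadth times depth is about $T^2P$ (Corollaries 3 and 4).

The assumptions are listed in Section 2.2, and the factors lost in each bound are given in Section 3. The lower bounds use no complexity conjecture and no approximation of the training dynamics.

### 1.1 Related work

Theory on reasoning traces has largely concerned expressivity [4], learning problems supplied in context [5], or the number of tokens needed to process a prompt [6]. Our facts are stored in the weights, a setting where networks can learn global structure from local edges [3]. The closest result is by Ravfogel et al. [2]. They prove a storage tradeoff between embeddings and shared weights for multi-hop recall, and observe that a generated token acts as a memory fetch. We adopt that observation. Storage bounds cannot constrain our task, which needs one number per symbol. To our knowledge, ours is the first architecture-independent tradeoff between training steps and trace length with a matching construction.

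Locality arguments originate in distributed computing [9], and have been applied to graph networks [12] and to credit assignment across layers [14]. Shirzad and Sutherland [13] note that shared weights form a global channel during training. The HYBRID model [10] also combines local and global communication, and Chang et al. [11] give bounds for it that are tight on every graph. There, each node has its own global bandwidth. Here all positions share one aggregating channel, and training is followed by a query phase.

Our proofs draw on communication complexity. We use Kilian's randomization [15], commutator programs [16], and interleaved group products [17]. We also use round elimination [18], the inner product bound [19], and the density-restoring method from lifting theorems [20, 21], which has been applied to preprocessing [25] and to pointer chasing [26]. Our constructions use pointer jumping [24] and the emulation of algorithms by gradient descent [23].

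## 2 Transitive inference on a graph

### 2.1 Task

Let $G$ be a connected graph on $n$ *positions*, with graph distance $\operatorname{dist}$ and diameter $\Delta$. Each position holds $B\ge4$ symbols. The symbol $(u,a)$ lies on branch $\pi_u(a)$, where the $\pi_u$ are independent, uniformly random permutations of $[B]$. A pair of symbols has label $+1$ if they share a branch, and $-1$ otherwise.

For an edge $uv$, the *matching* $\sigma_{uv}=\pi_v^{-1}\pi_u$ records the labels of all pairs on that edge. Training has access only to these matchings.

The TI task of [1], with depth $D$ and training distance $k$, is the **chain** $G_{D,k}$. Its positions are $1,\dots,D$, and $i,j$ are adjacent when $0<|i-j|\le k$. Random names prevent an architecture from hard-coding the answer. They make no difference to a model that sees symbols only through i.i.d. initial embeddings.

To test positions $u\ne v$, we draw a fair label and then a uniform pair at $(u,v)$ with that label. We write $\operatorname{acc}(u,v)$ for the probability of a correct answer, over all randomness. A learner **generalizes** if $\operatorname{acc}(u,v)\ge2/3$ for all $u\neq v$. It is **exact** if it is always right.

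### 2.2 Model

A **learner** has a trainable *row* for each symbol, a shared trainable vector $\theta\in\mathbb R^P$, and arbitrary frozen weights. A row consists of $d$ numbers of $b$ bits. The learner knows $G$ and the position of every symbol. Its initialization and random choices are independent of $\pi$.

**Short examples.** Each training example lives on a clique of $G$, and is determined by the matchings on that clique and the learner's randomness. Its loss is any function of the example, $\theta$, and the rows at that clique. This allows labelled pairs and short gold traces. Batches may have any size.

**Updates.** Training lasts $T\ge1$ steps. Per-example gradients in $\theta$ are rounded and summed in $b$-bit integer accumulators, and $\theta$ is updated by any rule from these sums. Each row is updated by any rule from its own gradients, its own optimizer state, and these sums. Any other global sum, such as a norm used for clipping, counts as a further coordinate of $\theta$. This covers SGD and AdamW.

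**Tokens.** To generate a token, the model gives every symbol a $b$-bit score, computed from its name, its row, the hidden state, and optional noise. It selects the top scorer and reads that row. A score, a name and a row together occupy
$$w=(d+1)b+\lceil\log_2(nB)\rceil$$
bits. At test time, the model reads the two queried rows, generates at most $R$ tokens, and answers. All other computation is free. Direct prediction is the case $R=0$.

**Self-generated tokens.** We optionally let training examples generate $S$ tokens in total, on a schedule fixed in advance, and use the selected rows in their losses. The hidden state used for scoring, and the gradient returned to a selected row, each occupy at most $w$ bits.

The *global bandwidth* of training is
$$\Gamma=TPb+3Sw .$$
Throughout, $c$ and $C$ denote positive absolute constants.

## 3 Results

We begin with tasks so broad that shared weights cannot help.

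**Theorem 1 (Broad tasks).**

**(a)** If $\operatorname{dist}(u,v)\ge4T(R+1)$, every learner satisfies
$$\operatorname{acc}(u,v)\le\frac12+4(R+1)\sqrt{\frac{\Gamma+Rw}{B}} .$$

**(b)** If $\Delta\le T(R+1)/2$, there is an exact learner with $T$ steps, at most $R$ tokens, $P=S=0$, $d=2$ and $b=O(\log(nBT))$.

Thus, once $B\gg(R+1)^2(\Gamma+Rw)$, halving the training time requires doubling the trace, up to a constant factor. No choice of network depth or batch size changes this rate.

At smaller breadth, shared weights matter, and so does the shape of $G$. Let $\mathcal N(\rho)$ be the least number of balls of radius $\rho$ that cover $G$. We define the **load**
$$\Lambda(T,r)=B\,r\,\big(\mathcal N(Tr)-1\big).$$
Intuitively, a trace of about $r$ tokens can cross one ball of radius $Tr$. To connect the balls, training must build a path out of all but one of them. Each path has about $r$ links of length $T$, and each link must be resolved on all $B$ branches.

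**Theorem 2 (Topology law).** Let $G$ be any connected graph.

**(a)** Fix $T\ge1$ and $R\ge0$, and put $\Lambda=\Lambda(T,R+1)$.

- If $TP\ge\Lambda$, there is an exact learner with $P$ shared parameters, $S=0$, at most $9T$ steps and at most $2R$ tokens.
- There is also an exact learner with $P=0$, $S\le3\Lambda\lceil\log_2n\rceil$, at most $3T+\lceil\log_2n\rceil$ steps and at most $2R$ tokens. It generates at most one token per training example.

Both have $d=2$ and $b=O(\log(nBT))$, and are trained by full-batch gradient descent on the hinge loss.

**(b)** If a learner generalizes, then
$$\Gamma\ge c\,\Lambda(T,r)\qquad\text{for some integer } 1\le r\le C(1+RL).$$
Here $L=w$ in general, and we may take $L=\log_2^2(nB)$ if $R^2w\le\sqrt B$.

**(c)** Every learner satisfies, for all $u\neq v$,
$$\operatorname{acc}(u,v)\le\frac12+\frac{C\,T\,(1+Rw+\Gamma/B)}{\operatorname{dist}(u,v)} .$$

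Parts (a) and (b) match in the following sense. If any learner with $S=0$ generalizes, then the construction in (a) is exact with $O(T)$ steps, $O(Pb)$ shared parameters and $O(1+RL)$ tokens. When $R=0$, the integer $r$ is bounded by a constant, and we may apply (a) with $rT$ in place of $T$ and no tokens. For direct prediction, the law is therefore tight up to constants and the precision $b$, at every embedding dimension.

### 3.1 Chains

**Corollary 3.** Consider $G_{D,k}$ with $S=0$. If
$$D\le kT\Big(1+R+\frac{TP}{B}\Big),$$
there is an exact learner with $P$ shared parameters, at most $9T$ steps and at most $2R$ tokens. Conversely, every learner that generalizes satisfies $D\le CkT(1+RL+TPb/B)$, with $L$ as in Theorem 2.

| Format | Training steps on a chain |
|---|---|
| Direct prediction | $1+\min\{\Delta,\ \sqrt{B\Delta/P}\}$ |
| $R$ test-time tokens | $1+\min\{\Delta/(R+1),\ \sqrt{B\Delta/P}\}$ |
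| Direct prediction, with self-generated tokens in training | $O(\log D)$ |

**Table 1: Training time.** The first two rows are necessary and sufficient, up to the factors in Corollary 3. The last row is an upper bound.

On a chain, traces and shared parameters *add*. A trace that is too short to span the chain saves little bandwidth. This is special to the shape of $G$. On a square grid, $\mathcal N(\rho)\asymp n/\rho^2$ for $1\le\rho\le\sqrt n/4$, so the load is of order $Bn/(T^2r)$. There, traces and parameters *multiply*.

We next recover the reversal of [1]. Call a model **stepwise** if it may answer only after the positions of its tokens connect $u$ to $v$ in $G$, as a written proof would.

**Corollary 4 (Boule or baguette).** Consider $G_{D,k}$ with budgets $T\ge9$, $P$ and $R$, with $S=0$ and $b\ge C\log(DBT)$. Let $\varepsilon>0$.

- *Broad and shallow.* Suppose $CT/\varepsilon\le\Delta\le R/2$ and $B\Delta\ge CT^2Pb/\varepsilon$. Then some stepwise model is exact after one gradient step, while every DP model has $\operatorname{acc}(1,D)\le\frac12+\varepsilon$.
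- *Narrow and deep.* Suppose $\Delta>R+1$ and $B\Delta\le cT^2P$. Then some DP model is exact, while no stepwise model can finish a query at $(1,D)$.

The stepwise failure is elementary, since the trace runs out of tokens. The substance of the corollary is the boundary $B\Delta\approx T^2P$ for direct prediction.

Finally, traces can help a model that never uses them at test time.

**Corollary 5 (Self-generated traces).** Consider direct prediction on $G_{D,1}$ with $B\ge DPb$. With $S=0$, every learner that generalizes needs $\Omega(D)$ steps, even if it is trained on short gold traces. With at most one self-generated token per example, $3+\lceil\log_2D\rceil$ steps suffice.

**Implications for the original TI model.** The DP Transformer of [1], run at finite precision, is a learner in our sense, with frozen rows and $P=O(H^2)$ at width $H$. Its experiments use far more steps than our bounds require, so we do not claim to explain those particular curves. Our results identify limits that remain after the architecture and optimizer have been chosen as well as possible.

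## 4 Discussion

Depth must be paid for, and topology sets the price. On a narrow task, shared weights can gather the facts and compose them quickly. On a broad task, composition must proceed through successive gradient steps or successive tokens, and their product must cover the depth.

Corollary 5 also separates two kinds of trace. A short gold trace stays within its clique. A self-generated token can point to whatever the model has already inferred, so each step can double its reach. This gives one provable benefit of training on a model's own outputs [8].

**Scope and limitations.**

1. The lower bounds are informative only when $\Gamma$ is below the load. They say nothing about a large dense model trained on a small task.
2. A training softmax over all symbols reads distant rows, so it is not a short-example loss. Long examples change $G$. These include distant negative pairs and the full-branch traces used in [1].
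3. The matching models are hand-built and use knowledge of $G$. Ordinary Transformers may be much slower.
4. A gap of order $w$ in trace length remains when $R^2w>\sqrt B$. The bounds on $S$ match only up to a factor of order $w\log n$.
5. Traces lose in Corollary 4 because they are required to be stepwise. An unrestricted RT model can imitate a direct predictor.

---

## A From training to communication

Our analysis has three stages. This appendix converts a learner into a two-party protocol. Appendix B gives three hard inputs for that protocol. Appendix C constructs the matching learners and derives the corollaries.

The *view* of a position $x$ consists of the matchings on edges with both ends within distance $T$ of $x$. In a *reduction of cost $\beta$*, every position computes an element of a commutative monoid of size at most $2^\beta$, and the product is announced. Each element may depend on the position's view, common randomness, and earlier announcements.

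**Lemma A.1.** Training can be simulated by reductions of total cost $\Gamma$. A query can then be answered by $R$ reductions of cost $w$, once the query and the views of its two positions are made public.

*Proof.* We claim that after $t$ steps, the rows and optimizer states at $x$ are determined by the matchings within distance $t$ of $x$, the randomness, and the announcements. We also claim that $\theta$ is determined by the last two.

Both claims hold at initialization. An example whose clique contains $x$ involves only $x$ and its neighbors. By induction, $x$ can compute its gradients at step $t+1$ from the matchings within distance $t+1$. Assign each example to one position of its clique. Summing the shared gradients is then a reduction of cost $Pb$, after which $x$ can update its rows.

A self-generated token needs three reductions of cost at most $w$. The assigned position announces the hidden state. Every position then submits its best triple (score, name, row), and the maximum is announced. Finally, the assigned position announces the gradient for that row.

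At test time, the hidden state depends only on $\theta$ and the rows already read, so it is public. Each token needs only the maximum. ∎

We next hide a product of permutations in concentric walls. The walls are far enough apart that no position sees two of them. Call $u_0,u_1,\dots,u_N$ **$M$-separated** if
$$\operatorname{dist}(u_i,u_0)\ge(2M+1)T,\qquad \operatorname{dist}(u_i,u_{i'})\ge6MT$$
for all distinct $i,i'\ge1$. Write $\operatorname{acc}^{\pm}$ for accuracy conditioned on the label.

**Lemma A.2.** Let $u_0,\dots,u_N$ be $M$-separated. Consider permutations $h_{i,j}$ of $[B]$, for $i\in[N]$ and $j\in[M]$. Alice holds those with $j$ odd, and Bob holds those with $j$ even. Put $g_i=h_{i,M}\cdots h_{i,1}$.

Every learner gives a public-coin protocol with two phases. First, each player sends $\Gamma$ bits. Then, given any $i$ and any $p\in[B]$, they exchange $R$ rounds of simultaneous $w$-bit messages and guess whether $g_i(p)=p$. The guess is determined by the coins, the query and the messages. For every input, it is correct with probability $\operatorname{acc}^+(u_i,u_0)$ if $g_i(p)=p$, and with probability $\operatorname{acc}^-(u_i,u_0)$ otherwise.

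*Proof.* Let *wall* $(i,j)$ consist of the edges joining distance $2Tj-1$ to distance $2Tj$ from $u_i$. For a position $x$ at distance $s<2TM$ from $u_i$, put
$$\gamma_x=h_{i,M}\cdots h_{i,\lfloor s/2T\rfloor+1}.$$
Put $\gamma_x=\mathrm{id}$ elsewhere. Draw independent uniform public permutations $\tau$ and $\varphi_x$, and set $\pi_x=\tau\gamma_x\varphi_x$. Then
$$\sigma_{xy}=\varphi_y^{-1}\gamma_y^{-1}\gamma_x\varphi_x .$$
The factor $\gamma_y^{-1}\gamma_x$ equals $h_{i,j}$ if the edge crosses wall $(i,j)$ outward. It is the identity on edges in no wall.

Any two positions in one view are within distance $2T$. Two walls around the same center have endpoints whose distances from that center differ by more than $2T$. Walls around different centers are more than $2T$ apart, by separation. So each view contains edges of at most one wall, and is known to at least one player. The views of $u_0,\dots,u_N$ contain no wall edge, and are public.

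Assign each position to a player who knows its view. The players simulate a reduction by each sending the product over their own positions. They run Lemma A.1 on the query
$$(u_i,\varphi_{u_i}^{-1}p),\qquad(u_0,\varphi_{u_0}^{-1}p).$$
These symbols lie on branches $\tau g_i(p)$ and $\tau(p)$. For fixed $h$, the family $\pi$ is i.i.d. uniform and independent of $\tau$. Hence the two branches form a uniform equal pair or a uniform distinct pair, independently of $\pi$. This is the test distribution conditioned on the label. ∎

Below we bound success under random inputs, so we may fix the public coins. We repeatedly use the rectangle property: independent inputs remain independent given the transcript.

## B Lower bounds

### B.1 Broad tasks

When the total communication is far below $B$, each round can advance a pointer through only one new permutation. To show this, we need to know that little information about a permutation implies little information about its typical entry.

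Carlen, Lieb and Loss [22] proved that a $\nu\times\nu$ matrix $A$ with columns $A_a$ satisfies
$$|\operatorname{perm}A|\le\frac{\nu!}{\nu^{\nu/2}}\prod_a\|A_a\|_2 .$$
Let $\mu$ be a distribution on permutations $f$ of $[\nu]$, and let $\mu_a$ be the law of $f(a)$. Taking $A_a=\sqrt{\nu\mu_a}$ shows that $\prod_aA_a(f(a))$ has mean at most $1$ under a uniform $f$. The Gibbs variational inequality then gives
$$\sum_a\mathrm{KL}(\mu_a\,\|\,\mathrm{Unif})\le2\,\mathrm{KL}(\mu\,\|\,\mathrm{Unif}).\tag{1}$$

*Proof of Theorem 1(a).* Put $\nu=2\lfloor B/4\rfloor\ge B/4$, and identify $2\nu$ points of $[B]$ with $[\nu]\times\mathbb F_2$. All walls fix the remaining points. Let $m=R+1$, let $f_1,\dots,f_m$ be independent uniform permutations of $[\nu]$, and let $\chi:[\nu]\to\mathbb F_2$ be balanced. Alice holds the odd-numbered $f_j$ and Bob holds the rest.

We use one center and $M=2m-1$ walls:
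$$h_j=f_j\times\mathrm{id},\quad h_{2m-j}=f_j^{-1}\times\mathrm{id}\quad(j<m),\qquad h_m(a,q)=\big(a,\ q+\chi(f_m(a))\big).$$
The positions are $M$-separated, because $(2M+1)T=(4R+3)T$. Query the point $(a_0,0)$ for a uniform $a_0$, and put $a_t=f_t(a_{t-1})$. The product of the walls fixes this point exactly when $\chi(a_m)=0$. The protocol therefore guesses the fair bit $\chi(a_m)$ with probability $\operatorname{acc}(u,v)$.

Let $Z_t$ consist of the first phase, the first $t$ query rounds, and $a_0,\dots,a_t$. Given $Z_t$, the inputs are independent. Let $\epsilon_t$ be the expected total variation distance from uniform of $a_{t+1}$ given $Z_t$. Put $\epsilon_{-1}=0$. Success is at most $\frac12+\epsilon_R$.

For $t\ge1$, let $W$ be $Z_{t-1}$ together with the round-$t$ message of the owner of $f_{t+1}$. For $t=0$, let $W$ be the first phase. Given $W$, the permutation $f_{t+1}$ is independent of the rest of $Z_t$. Moreover, $a_t$ has the same law given $W$ as given $Z_{t-1}$, and is uniform when $t=0$. Hence
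$$\epsilon_t\le\epsilon_{t-1}+\mathbb E\,\frac1\nu\sum_a\big\|\mathrm{Law}(f_{t+1}(a)\mid W)-\mathrm{Unif}\big\|_{TV}\le\epsilon_{t-1}+\sqrt{\frac{I(f_{t+1};W)}{\nu}},$$
by Pinsker's inequality, Jensen's inequality and (1). The variable $W$ has at most $2\Gamma+2Rw+R\log_2\nu\le3(\Gamma+Rw)$ bits of entropy. Summing over $t$ gives $\epsilon_R\le(R+1)\sqrt{12(\Gamma+Rw)/B}$. ∎

### B.2 Arbitrary breadth

At smaller breadth, we plant many independent problems in the same walls, so that they compete for bandwidth.

Suppose a point has a helper bit $p$ and a target bit $q$. Apply the four permutations
$$p\mathrel{+}=x,\qquad q\mathrel{+}=yp,\qquad p\mathrel{+}=x,\qquad q\mathrel{+}=yp.\tag{2}$$
Their net effect is $q\mathrel{+}=xy$. The bits $x$ and $y$ may depend on the point's other coordinates. So if Alice holds $X\in\mathbb F_2^m$ and Bob holds $Y\in\mathbb F_2^m$, then $4m$ alternating walls add $\langle X,Y\rangle$ to $q$.

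**Proposition B.1.** If $u_0,\dots,u_N$ are $4m$-separated, then
$$\frac1N\sum_{i=1}^N\operatorname{acc}(u_i,u_0)\le\frac12+\frac{7+4Rw+32\,\Gamma/(NB)}{m}.$$

*Proof.* Around each center, form $\lfloor B/4\rfloor$ disjoint copies of $\mathbb F_2^2$ inside $[B]$. Use (2) to plant an independent uniform instance $\langle X_\kappa,Y_\kappa\rangle$ of length $m$ in each copy. There are $K\ge NB/8$ instances. Run the first phase once, and then query one point from each instance. The transcript $\Pi$ has at most $2\Gamma+2KRw$ bits.

Given $\Pi$, let $\mu$ and $\mu'$ be the laws of $X_\kappa$ and $Y_\kappa$, and put $\delta_\kappa=2m-H(\mu)-H(\mu')$. By independence of the inputs,
$$\sum_\kappa\mathbb E\,\delta_\kappa\le H(\Pi)\le2\Gamma+2KRw .$$

Let $A=\{x:\mu(x)>2^{-3m/4}\}$. Since $|A|\le2^{3m/4}$, we have $H(\mu)\le1+m-\mu(A)m/4$. Thus $\mu(A)\le4(m-H(\mu)+1)/m$. Outside $A$, the squared $2$-norm of $\mu$ is at most $2^{-3m/4}$. The same statements hold for $\mu'$. The matrix $((-1)^{\langle x,y\rangle})$ has operator norm $2^{m/2}$, so
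$$\Big|\mathbb E\big[(-1)^{\langle X_\kappa,Y_\kappa\rangle}\mid\Pi\big]\Big|\le\frac{4\delta_\kappa+8}{m}+2^{-m/4}\le\frac{4\delta_\kappa+12}{m}.$$
Average success is therefore at most $\frac12+(4\Gamma/K+4Rw+6)/m$.

An inner product vanishes with probability $\frac12+2^{-m-1}$. By Lemma A.2, success on an instance around $u_i$ is at least $\operatorname{acc}(u_i,u_0)-1/m$. ∎

### B.3 Wide embeddings

Proposition B.1 charges a token for every bit of its row. We now show that most of those bits are useless, even after extensive training. We route the query through a network of switches, each controlled by an inner product. A long message cannot describe the relevant switches before the route is known.

**Proposition B.2.** Let $B\ge8$ and $\lambda=\lfloor\log_2B\rfloor-2$. Let $\ell\ge400\log_2(nB)$ be an integer, and put $M=48(R+1)\lambda\ell$. If $u_0,\dots,u_N$ are $M$-separated, then
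$$\frac1N\sum_{i=1}^N\operatorname{acc}(u_i,u_0)\le\frac12+C\left(\frac{\Gamma}{NBM}+\frac{1+R^2w/\sqrt B}{\ell}\right).$$

We first record two standard facts [20, 21], with proofs. Let $X$ and $Y$ each have $J$ coordinates in $\mathbb F_2^\ell$, and put $z_\kappa=\langle X_\kappa,Y_\kappa\rangle$. A set $\mathcal X$ is **$\alpha$-dense off $F$** if a uniform $X\in\mathcal X$ is constant on the coordinates in $F$, and
$$\Pr[X_I=x]\le2^{-\alpha\ell|I|}$$
for every $x$ and every set $I$ of coordinates disjoint from $F$.

**Lemma B.3.**

**(i)** Suppose $\mathcal X$ is constant on $F$. Then it has a partition in which each part is $\alpha$-dense off $F\cup I$, for a set $I$ that depends on the part and is disjoint from $F$. The part $\mathcal X'$ containing a uniform $X\in\mathcal X$ satisfies $\mathbb E\log_2(|\mathcal X|/|\mathcal X'|)\le\alpha\ell\,\mathbb E|I|+2$.

**(ii)** Suppose $X$ and $Y$ are independent, each uniform on a set that is $0.9$-dense off some subset of $F$, and $J\le2^{0.4\ell}$. Then $(X,z_{F^c})$ is within total variation $\eta=2J2^{-0.4\ell}$ of $X$ together with independent uniform bits.

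*Proof.* (i) Choose a maximal $I\subseteq F^c$ such that some value $x$ has $\Pr[X_I=x]\ge2^{-\alpha\ell|I|}$. By maximality, the part $\{X_I=x\}$ is dense off $F\cup I$. Remove it and repeat on the remainder. If a fraction $s$ of $\mathcal X$ remained when a part was removed, its log ratio is at most $\alpha\ell|I|+\log_2(1/s)$. The last term has mean at most $\int_0^1\log_2(1/s)\,ds<2$.

(ii) Let $I\subseteq F^c$ be nonempty. By Cauchy–Schwarz and Parseval's identity,
$$\mathbb E_X\big|\mathbb E_Y(-1)^{\langle X_I,Y_I\rangle}\big|\le\big(2^{-0.9\ell|I|}\,2^{\ell|I|}\,2^{-0.9\ell|I|}\big)^{1/2}=2^{-0.4\ell|I|}.$$
The total variation is at most the sum over all such $I$, which is at most $(1+2^{-0.4\ell})^J-1\le\eta$. ∎

*Proof of Proposition B.2.*

**The instance.** Identify $2^{\lambda+2}$ points of $[B]$ with triples $(a,p,q)$, where $a\in\mathbb F_2^\lambda$ is an *address*. Note that $2^\lambda>B/8$. Around each center, place $4(R+1)$ *blocks*, each with $\lambda$ stages. A *switch* in stage $j$ of a block is a pair of addresses that differ only in bit $j$.

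Each switch has a *swap bit* and an *output bit*, both inner products of independent uniform vectors of length $\ell$. A stage adds the swap bit to $a_j$ and the output bit to $q$. After the last block, we repeat the swaps in reverse order, which restores the address. By (2), this takes $12\ell$ walls per stage, and $M$ walls in all.

Query a uniform center and the point $(a,0,0)$ for a uniform address $a$. Its *path* is the sequence of switches it visits in the forward direction. The point is fixed exactly when the output bits on its path sum to zero. At each center, this has probability within $2^{-\ell}$ of $\frac12$. It therefore suffices to bound the protocol's success.

Since $M\le n$, the number of inner products is $J\le n^2B$. Our choice of $\ell$ then gives $(2R+2)\eta+2^{-\ell}=O(1/\ell)$.

We refine the protocol with extra announcements. Given the refined transcript, the inputs are always uniform on a product $\mathcal X\times\mathcal Y$. Sending $\beta$ bits lowers the log size of the sender's set by at most $\beta$ in expectation. Revealing a coordinate lowers it by at most $\ell$ in expectation.

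**After training.** Run the first phase, and start with $F=\emptyset$. The players now take turns. The sender reveals their values on $F$, announces their part in Lemma B.3(i) with $\alpha=0.99$, and adds the resulting $I$ to $F$. Stop after any turn, other than the first, that adds nothing. There are at most $|F|+2$ turns. At the end, both sets are $0.99$-dense off the same $F$.

Split $F=F_A\cup F_B$ according to who added each coordinate. Alice's set is constant on $F$, so its log size has fallen by at least $\ell|F|$. The expected fall is at most $\Gamma+0.99\ell\,\mathbb E|F_A|+\ell\,\mathbb E|F_B|$, plus twice her expected number of turns. Adding the same inequality for Bob gives
$$0.01\ell\,\mathbb E|F|\le2\Gamma+2(\mathbb E|F|+2),\qquad\text{so}\qquad \mathbb E|F|\le\frac{400(\Gamma+2)}{\ell}.\tag{3}$$

**During the query.** Send the query messages in $2R$ alternating turns, and put $F_1=F$. In turn $t$, the sender sends their message, reveals their values on $F_t$, and announces their part in Lemma B.3(i) with $\alpha=0.9$. Call the resulting set of coordinates $Q_t$, and put $F_{t+1}=F_t\cup Q_t$.

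Before turn $t$, the other player's input is constant on $F_t$. Both inputs are $0.9$-dense off subsets of $F_t$. We conclude:

> $(*)$ The transcript before turn $t$ and the sender's input determine $z$ on $F_t$, and determine $Q_t$. Up to total variation $\eta$, they are independent of the remaining bits of $z$, and those bits are uniform.

This also holds for $t=2R+1$, with Alice as a notional sender and $Q_t=\emptyset$.

Let $Q_A$ and $Q_B$ be the unions of each player's sets $Q_t$. Let $Q'\subseteq Q_B$ be the coordinates that Alice reveals in this phase. She began it $0.99$-dense, so her log size falls by at least $0.99\ell(|Q_A|+|Q'|)$. The expected fall is at most $R(w+2)+0.9\ell\,\mathbb E|Q_A|+\ell\,\mathbb E|Q'|$. Hence
$$0.09\ell\,\mathbb E|Q_A|\le R(w+2)+0.01\ell\,\mathbb E|Q_B| .$$
Adding the same inequality for Bob gives
$$\sum_t\mathbb E|Q_t|\le\frac{25R(w+2)}{\ell}.\tag{4}$$

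**Training leaves many good blocks.** A set of coordinates *touches* a switch if it contains either of its two bits. Call a block *good* if at least $\lambda/2$ of the path's switches in that block are untouched by $F$.

Each switch lies on two of the $N2^\lambda$ possible paths, and the query is independent of $F$ and the inputs. So the expected number of switches on the path touched by $F$ is at most $16\,\mathbb E|F|/(NB)$. If at most $2R$ blocks are good, this number exceeds $(R+1)\lambda$. By (3) and Markov's inequality,
$$\Pr[\text{at most }2R\text{ good blocks}]=O\!\left(\frac{\Gamma+2}{NBM}\right).\tag{5}$$

**Each turn overcomes at most one good block.** Let $E_t$ be the event that the path crosses a good block without meeting a switch touched by $Q_1,\dots,Q_{t-1}$, and afterwards meets a switch touched by $Q_t$.

Work in the ideal distribution of $(*)$, conditioned on the transcript and the sender's input. Fix a block and a later switch touched by $Q_t$, and condition on all swap bits outside the block. The entry address is now fixed. The later stages are permutations, so at most two exit addresses lead to the chosen switch. Each exit address determines a unique route through the block.

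If such a route is good and avoids $Q_1,\dots,Q_{t-1}$, then following it requires prescribed values for at least $\lambda/2$ uniform bits. A union bound over blocks and switches gives
$$\Pr[E_t]\le\eta+8(R+1)\,2^{-\lambda/2}\,\mathbb E|Q_t|.$$
By (4),
$$\sum_t\Pr[E_t]\le2R\eta+O\!\left(\frac{R^2w}{\ell\sqrt B}\right).\tag{6}$$

Suppose that no $E_t$ occurs. By induction on $t$, the path after its $t$-th good block avoids all switches touched by $Q_1,\dots,Q_t$. If there is a $(2R+1)$-th good block, the path thus contains a switch untouched by $F_{2R+1}$.

Apply $(*)$ once more, at the end of the protocol. In the ideal distribution, condition on the transcript, Alice's input and all swap bits. These determine the guess and the path. If the path has an untouched switch, its output bit makes the label a fair coin. Success is therefore at most $\frac12+2\eta$, plus the probabilities in (5) and (6). ∎

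### B.4 Proof of Theorem 2(b) and (c)

Given $M$, put $r=6M$. Choose a maximal set of positions $u_0,\dots,u_N$ with pairwise distances greater than $Tr$. This set is $M$-separated. By maximality, its balls of radius $Tr$ cover $G$, so $N\ge\mathcal N(Tr)-1$. If $N=0$, the load is zero and there is nothing to prove. Otherwise, it suffices to show that $\Gamma\ge cNBM$.

For the general bound, take $M=4m$ with $m=84(Rw+1)$. Since all accuracies are at least $2/3$, Proposition B.1 gives $32\Gamma/(NBm)\ge1/12$. This also settles the case $R=0$, for either value of $L$.

Now suppose $R\ge1$ and $R^2w\le\sqrt B$, which forces $B\ge8$. In Proposition B.2, take $\ell$ to be a sufficiently large constant times $\log_2(nB)$, rounded up. The second error term is then at most $1/12$, so $\Gamma\ge cNBM$. Here $r=O(R\log^2(nB))$. This proves (b).

For (c), apply Proposition B.1 with $N=1$ and $m=\lfloor\operatorname{dist}(u,v)/9T\rfloor$. If $m=0$, the claim is trivial for $C\ge9$. ∎

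## C Matching learners

Each symbol will store a pointer to a symbol on its own branch, closer to a common root. We describe the pointer updates first, and then realize them by gradient descent.

### C.1 Proof of Theorems 2(a) and 1(b)

**A spanning tree.** Put $r=R+1$ and $\rho=Tr$. Choose the centers of $N=\mathcal N(\rho)$ balls of radius $\rho$ that cover $G$. Since $G$ is connected, joining centers within distance $2\rho+1$ gives a connected graph. Hence some subtree of $G$, the *backbone*, contains all centers and has at most $(2\rho+1)(N-1)$ edges.

Root the backbone at a center, and extend it by breadth-first search to a spanning tree. Every position is at most $\rho$ levels below the backbone.

Choose the residue modulo $T$ that is least common among the depths of the non-root backbone positions. Call the backbone positions with this residue, together with the root, *anchors*. The non-root anchors hold at most $B(2\rho+1)(N-1)/T\le3\Lambda$ symbols. Every backbone position is fewer than $T$ levels below an anchor.

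Write $s^\uparrow$ for the symbol at the parent position on the same branch as $s$. Initialize the pointers by $p(s)=s$. Root symbols never change their pointers. We say that $s$ is *resolved* if $p(s)$ is at the root.

**Phase 1.** For $T$ steps, set $p(s)\leftarrow p(s^\uparrow)$ at every non-root symbol. Each pointer now leads $T$ levels up, or to the root. In particular, anchor symbols point to anchor symbols.

**Phase 2, using shared weights.** Skip this phase if $\Lambda=0$. Otherwise, list the non-root anchor symbols by increasing depth, and cut the list into groups of size at most $P$. There are at most $3T$ groups, since $TP\ge\Lambda$. We process them in order, maintaining that no anchor symbol points into a processed group.

Each group takes two steps. First, its members write their pointers into their assigned coordinates of $\theta$. These pointers lead to smaller depths, so by the invariant they lead into the same group or to the root. Second, every anchor symbol that points into the group follows the stored pointers to the root, and records the result. This preserves the invariant. After at most $6T$ steps, all anchor symbols are resolved.

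**Phase 2, using self-generated tokens.** Alternatively, each non-root anchor symbol generates the token $p(s)$, reads its row, and sets $p(s)\leftarrow p(p(s))$. All are resolved after $\lceil\log_2n\rceil$ steps, using at most $3\Lambda\lceil\log_2n\rceil$ tokens.

**Phase 3.** For $2T$ steps, set $p(s)\leftarrow p(s^\uparrow)$ at all non-anchor positions. Every symbol at most $2T$ levels below an anchor is now resolved. This includes every symbol at most $T$ levels below the backbone. Every unresolved pointer still leads at least $T$ levels up.

**Queries.** A queried symbol is at most $T(R+1)$ levels below the backbone. After following at most $R$ pointers, one token each, the model reads a resolved row. It does this for both symbols, and answers $+1$ exactly when the two root symbols agree.

**Gradient descent.** Encode symbols as integers, and let each row hold a pointer and a step counter. Train on all labelled pairs on edges of $G$. Each non-root symbol $s$ is the lower symbol in exactly one positive pair on a tree edge, namely $(s^\uparrow,s)$. All updates involving $s$ can be computed from that example and $\theta$, together with its generated token if there is one. The schedule offers tokens only to these positive examples at anchors.

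For an example, let $\xi$ list $\theta$ and the rows it reads. At each integer point $\zeta$, let $U(\zeta)$ be the increment prescribed above for the lower symbol's row and for $\theta$, computed as though the pair were positive. Set $U=0$ on non-tree edges, and when a required token is not offered. Let $\psi$ be a smooth function that equals $1$ near the origin and is supported in $(-\frac12,\frac12)^{\dim\xi}$. During training, use the logit
$$f(\xi)=-2+\sum_\zeta\psi(\xi-\zeta)\,\langle U(\zeta),\xi-\zeta\rangle .$$
At integer points, $f=-2$ and $\nabla f=U$. The hinge loss $\max(0,1-yf)$ therefore has gradient zero on negative examples, and gradient $-U$ on positive ones.

Gradient descent on the summed loss, with step size $1$, performs exactly the prescribed updates. All parameters remain integers of $O(\log(nBT))$ bits. After the last step, the model answers queries as described. This proves Theorem 2(a).

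If $\mathcal N(\rho)=1$, the backbone is the root alone, and Phase 1 already resolves every symbol within $T$ levels of it. So $T$ steps suffice. For Theorem 1(b), apply this case with $\lfloor R/2\rfloor$ in place of $R$, noting that $T(\lfloor R/2\rfloor+1)\ge\Delta$. ∎

### C.2 Proofs of the corollaries

On $G_{D,k}$, we have $\mathcal N(\rho)=\lceil D/(2k\rho+1)\rceil$. Thus $\Lambda(T,r)=0$ if $D\le2kTr+1$. Otherwise,
$$\frac{BD}{6kT}\le\Lambda(T,r)\le\frac{BD}{2kT}.\tag{7}$$

*Corollary 3.* The hypothesis implies that $D\le2kT(R+1)$ or $D\le2kT^2P/B$. In either case $TP\ge\Lambda(T,R+1)$, and Theorem 2(a) applies. Conversely, take $r$ from Theorem 2(b). Either $D\le2kTr+1$, or (7) gives $TPb\ge cBD/(6kT)$. ∎

*Corollary 4.* One step of Phase 1, on a breadth-first tree, stores each symbol's parent. Walking from both queried symbols to the root is stepwise, and takes at most $2\Delta$ tokens. The DP lower bound is Theorem 2(c) with $R=0$.

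In the second case, $D\le2k\Delta$. For $c=1/324$, the hypothesis gives $D\le2k\lfloor T/9\rfloor^2P/B$. By (7), Theorem 2(a) gives an exact DP learner with at most $T$ steps. A stepwise trace between the two ends needs at least $\Delta-1>R$ tokens. ∎

*Corollary 5.* If $T\le D$, then $\Gamma/B\le1$, and Theorem 2(c) forces $T=\Omega(D)$. The upper bound is the second construction in Theorem 2(a), with $T=1$ and $R=0$. ∎

## References

[1] W. L. Tong, E. Çakar, C. Pehlevan. Boule or baguette? A study on task topology, length generalization, and the benefit of reasoning traces. arXiv:2602.14404, 2026.

[2] S. Ravfogel, G. Yehudai, J. Bruna, A. Bietti. Geometric factual recall in Transformers. arXiv:2605.12426, 2026.

[3] S. Noroozizadeh, V. Nagarajan, E. Rosenfeld, S. Kumar. Deep sequence models tend to memorize geometrically; it is unclear why. arXiv:2510.26745, 2025.

[4] W. Merrill, A. Sabharwal. The expressive power of Transformers with chain of thought. ICLR, 2024.

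[5] E. Abbe, S. Bengio, A. Lotfi, C. Sandon, O. Saremi. How far can Transformers reason? The globality barrier and inductive scratchpad. NeurIPS, 2024.

[6] K. Tomlinson, T. Schnabel, A. Swaminathan, J. Neville. Reasoning about reasoning: BAPO bounds on chain-of-thought token complexity in LLMs. arXiv:2602.02909, 2026.

[7] A. L. Jones. Scaling scaling laws with board games. arXiv:2104.03113, 2021.

[8] E. Zelikman, Y. Wu, J. Mu, N. Goodman. STaR: Bootstrapping reasoning with reasoning. NeurIPS, 2022.

[9] N. Linial. Locality in distributed graph algorithms. SIAM J. Comput., 1992.

[10] J. Augustine, K. Hinnenthal, F. Kuhn, C. Scheideler, P. Schneider. Shortest paths in a hybrid network model. SODA, 2020.

[11] Y.-J. Chang, O. Hecht, D. Leitersdorf, P. Schneider. Universally optimal information dissemination and shortest paths in the HYBRID distributed model. arXiv:2311.09548, 2023.

[12] A. Loukas. What graph neural networks cannot learn: depth vs width. ICLR, 2020.

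[13] H. Shirzad, D. J. Sutherland. Global communication or graph-specific memory? arXiv:2610.05874, 2026.

[14] B. Prada, S. Matsumoto, A. A. Mali. SpatialPC: Deep computation with sublinear local credit propagation. arXiv:2610.36139, 2026.

[15] J. Kilian. Founding cryptography on oblivious transfer. STOC, 1988.

[16] D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. J. Comput. Syst. Sci., 1989.

[17] W. T. Gowers, E. Viola. Interleaved group products. SIAM J. Comput., 2019.

[18] N. Nisan, A. Wigderson. Rounds in communication complexity revisited. SIAM J. Comput., 1993.

[19] B. Chor, O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. SIAM J. Comput., 1988.

[20] M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. FOCS, 2017.

[21] A. Chattopadhyay, Y. Filmus, S. Koroth, O. Meir, T. Pitassi. Query-to-communication lifting using low-discrepancy gadgets. SIAM J. Comput., 2021.

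[22] E. Carlen, E. H. Lieb, M. Loss. An inequality of Hadamard type for permanents. Methods Appl. Anal., 2006.

[23] E. Abbe, C. Sandon. On the universality of deep learning. NeurIPS, 2020.

[24] J. C. Wyllie. The complexity of parallel computations. PhD thesis, Cornell University, 1979.

[25] S. Coretti, Y. Dodis, S. Guo, J. Steinberger. Random oracles and non-uniformity. EUROCRYPT, 2018.

[26] X. Mao, G. Yang, J. Zhang. Gadgetless lifting beats round elimination: Improved lower bounds for pointer chasing. ITCS, 2025.
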